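\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\est}{\mathbf{\Lambda}^{(i)}}
\newcommand{\range}{\operatorname{range}}

\title{Bounding the eigenvalue error of subspace iteration\\ by comparison with a diagonal pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greene, Webber, Berkelbach, and Weare bounded the eigenvalue error of subspace iteration in terms of the angle between the starting subspace and the dominant eigenspace. We give a short proof of their bound, with the same constants and for indefinite matrices as well. After one shift, two matrix inequalities reduce the problem to a diagonal one, from which the bound can be read off.
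\end{abstract}

\noindent\textbf{Key words.} eigenvalues, subspace iteration, matrix pencils, min--max principle

\noindent\textbf{AMS subject classifications.} 65F15, 15A42

\section{Introduction}

Subspace iteration is a classical way to compute several eigenvalues of a matrix that is too large to factor \cite{Rutishauser,Stewart}. It also underlies the randomized method of Greene, Webber, Berkelbach, and Weare \cite{GWBW}, which sparsifies its iterates in order to treat the very large matrices of quantum chemistry. The main convergence theorem of that work, \cite[Proposition 5.1]{GWBW}, concerns the iteration without sparsification. It bounds the error of the $j$th eigenvalue estimate using only the initial angle and a ratio of two eigenvalues.

The usual route to such bounds is geometric, and it owes much to Knyazev \cite{Knyazev85,Knyazev86}. For each $j$, one selects a $j$-dimensional part of the starting subspace, controls its angle to the first $j$ eigenvectors, and converts this angle into a bound on a Rayleigh quotient. The proof in \cite{GWBW} is of this kind.

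This article replaces those steps with a comparison of $k\times k$ matrices that is the same for every $j$. The estimates are the eigenvalues of a pair of symmetric matrices, and each member of the pair is a diagonal matrix plus a remainder. A shift makes the first remainder positive semidefinite, so we discard it. We replace the second remainder by a bound on its norm. What is left is diagonal, and its eigenvalues are exactly the required bounds. The only results we quote are the spectral theorem and the Courant--Fischer principle.

Section~\ref{sec:iteration} recalls the iteration. Section~\ref{sec:theory} proves the bound, compares the proof with earlier ones, and examines a necessary hypothesis that is used in the proof in \cite{GWBW} but omitted from the statement there. Section~\ref{sec:discussion} concludes. The separate result of \cite{GWBW} on optimal compression is treated briefly in Appendix~\ref{sec:compression}. We do not revisit its Markov chain asymptotics.

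Our conventions are as follows:
\begin{itemize}
\item Matrices and vectors are real and set in bold, and $^*$ is the transpose. A zeroth power always equals $1$ or $\bI$.
\item $\|\cdot\|$ is the Euclidean or spectral norm, and $\bP_{\bU}$ projects orthogonally onto $\range[\bU]$.
\item $\bK\succeq\bK'$ means that $\bK-\bK'$ is positive semidefinite, and $\bM\succ\mathbf{0}$ means that $\bM$ is positive definite.
\item The eigenvalues of a \emph{pencil} $(\bK,\bM)$ are the roots $\mu$ of $\det(\bK-\mu\bM)$. If $\bK$ is symmetric and $\bM\succ\mathbf{0}$, they are real, and $\mu_j(\bK,\bM)$ is the $j$th largest, counting multiplicity.
\end{itemize}

\section{The deterministic subspace iteration}\label{sec:iteration}

Let $\bA\in\mathbb{R}^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $\bU\in\mathbb{R}^{n\times k}$ with $k<n$. The scheme of \cite{GWBW} is
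\[
\bX^{(0)}=\bU,\qquad \bX^{(i+1)}=\bA\bX^{(i)}[\mathbf{G}^{(i)}]^{-1},
\]
where the invertible matrices $\mathbf{G}^{(i)}$ serve to normalize the iterates. The estimates at step $i$ are the eigenvalues of the pencil $(\bU^*\bA\bX^{(i)},\bU^*\bX^{(i)})$.

Since $\bX^{(i)}$ equals $\bA^i\bU$ times an invertible matrix, the normalization has no effect on these eigenvalues. If $\bA^i\succ\mathbf{0}$ and $\bU$ has rank $k$, the estimates in decreasing order are therefore
\begin{equation}\label{eq:estimates}
\est_{jj}=\mu_j(\bU^*\bA^{i+1}\bU,\ \bU^*\bA^i\bU),\qquad 1\le j\le k.
\end{equation}
They are unchanged by an orthogonal change of coordinates in $\mathbb{R}^n$, and by multiplying $\bU$ on the right by an invertible matrix.

\section{Theoretical analysis}\label{sec:theory}

We first prove the error bound (Section~\ref{sec:bound}). We then check that it covers every case treated in \cite{GWBW} (Section~\ref{sec:hypotheses}).

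\subsection{Analysis of the eigenvalue estimates}\label{sec:bound}

For symmetric $\bK$ and $\bM\succ\mathbf{0}$, the Courant--Fischer principle \cite{Parlett} states that
\begin{equation}\label{eq:minmax}
\mu_j(\bK,\bM)=\max_{\dim[S]=j}\ \min_{\mathbf{0}\ne\by\in S}\frac{\by^*\bK\by}{\by^*\bM\by}.
\end{equation}
A nonnegative fraction cannot decrease when its numerator is raised and its positive denominator is lowered. Applying this on a subspace that attains $\mu_j(\bK',\bM')$ shows that
\begin{equation}\label{eq:monotone}
\bK\succeq\bK',\quad \mathbf{0}\prec\bM\preceq\bM',\quad \mu_j(\bK',\bM')\ge0
\quad\Longrightarrow\quad \mu_j(\bK,\bM)\ge\mu_j(\bK',\bM').
\end{equation}

\begin{proposition}[{\cite[Proposition 5.1]{GWBW}}]\label{prop:main}
Order the eigenvalues of $\bA$ so that $|\lambda_{\beta(1)}|\ge\dots\ge|\lambda_{\beta(n)}|$, and put $\rho=|\lambda_{\beta(k+1)}|$. Let $H_k$ be spanned by orthonormal eigenvectors for the dominant eigenvalues $\lambda_{\beta(1)},\dots,\lambda_{\beta(k)}$. Suppose that $\bA^i\succ\mathbf{0}$ and
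\[
\theta=\arccos\Bigl(\min_{\mathbf{0}\neq\bx\in H_k}\frac{\|\bP_{\bU}\bx\|}{\|\bx\|}\Bigr)<\frac{\pi}{2}.
\]
If $\lambda_1,\dots,\lambda_j$ are positive and are among the dominant eigenvalues (with multiplicity), then
\begin{equation}\label{eq:main}
\frac{1-R^{i+1}\tan^2\theta}{1+R^i\tan^2\theta}\,\lambda_j\le\est_{jj}\le\lambda_j,
\qquad R=\frac{\rho}{\lambda_j}.
\end{equation}
\end{proposition}

\begin{proof}
Work in an orthonormal eigenbasis of $\bA$ whose first $k$ vectors span $H_k$ and whose first $j$ vectors belong to $\lambda_1,\dots,\lambda_j$. No nonzero vector of $H_k$ is orthogonal to $\range[\bU]$, so the top $k\times k$ block of $\bU$ is invertible. After multiplying $\bU$ on the right by the inverse of this block, we have
\[
\bA=\begin{bmatrix}\bD&\mathbf{0}\\ \mathbf{0}&\bE\end{bmatrix},\qquad
\bU=\begin{bmatrix}\bI\\ \bF\end{bmatrix},
\]
with $\bD$ and $\bE$ diagonal and $\|\bE\|=\rho$. The top left block of $\bP_{\bU}=\bU(\bU^*\bU)^{-1}\bU^*$ is $(\bI+\bF^*\bF)^{-1}$. Its smallest eigenvalue is $\cos^2\theta$ by the definition of $\theta$, so $\|\bF\|=\tan\theta$.

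By \eqref{eq:estimates}, we have $\est_{jj}+\rho=\mu_j(\bK,\bM)$ for $\bK=\bU^*\bA^i(\bA+\rho\bI)\bU$ and $\bM=\bU^*\bA^i\bU$. The diagonal matrices $\bE^i$ and $\bE+\rho\bI$ have nonnegative entries, so
\begin{alignat}{2}
\bK&=\bD^i(\bD+\rho\bI)+\bF^*\bE^i(\bE+\rho\bI)\bF&&\ \succeq\ \bD^i(\bD+\rho\bI),\label{eq:K}\\
\bM&=\bD^i+\bF^*\bE^i\bF&&\ \preceq\ \bD^i+(\rho^i\tan^2\theta)\,\bI.\label{eq:M}
\end{alignat}
The right-hand sides form a diagonal pencil, whose eigenvalues are the ratios of its diagonal entries. The first $j$ ratios are
\[
\frac{\lambda_r+\rho}{1+(\rho/\lambda_r)^i\tan^2\theta},\qquad 1\le r\le j.
\]
They are positive, and the smallest occurs at $r=j$. Hence \eqref{eq:monotone} gives
\begin{equation}\label{eq:shifted}
\est_{jj}+\rho\ \ge\ \frac{\lambda_j+\rho}{1+R^i\tan^2\theta}.
\end{equation}
Subtracting $\rho=R\lambda_j$ yields the lower bound in \eqref{eq:main}. The upper bound holds because $\est_{jj}$ is obtained from formula \eqref{eq:minmax} for $\mu_j(\bA^{i+1},\bA^i)=\lambda_j$ by allowing only subspaces of $\range[\bU]$.
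\end{proof}

For comparison, the proof in \cite{GWBW}, which sharpens a result of Stewart \cite{Stewart}, introduces four auxiliary subspaces and verifies dimension and orthogonality relations among them. It then carries the angle over to a test subspace by means of two singular value identities, and finally estimates a quotient whose numerator may have either sign. Here the same test subspace appears if one unwinds \eqref{eq:monotone}, but we never need to construct it or measure its angle. The shift disposes of the sign of the numerator. It also explains the form of \eqref{eq:main}, whose unequal powers $R^i$ and $R^{i+1}$ both come from the single factor in \eqref{eq:shifted}.

The individual ingredients have precedents. The basis $[\bI;\bF]$ is classical \cite{Rutishauser} and is standard in randomized linear algebra \cite{HMT}. Its connection with tangents is developed in \cite{ZhuKnyazev}. Bounds of the shifted form \eqref{eq:shifted}, with $-\lambda_n$ as the shift, appear in Knyazev's monograph \cite[(1.1.10) and Chapter 2]{Knyazev86}. Closest in method are the singular value bounds of Gu \cite[Theorem 4.3]{Gu} and of Saibaba \cite{Saibaba}, who also compares with a diagonal matrix in the semidefinite order. Their arguments pass through an orthonormal basis or a projector for the \emph{iterated} subspace. Our simplification is to compare the two matrices of the shifted pencil separately, so that the iterated subspace requires no basis, projector, or angle.

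\subsection{Analysis of the hypotheses}\label{sec:hypotheses}

The only condition on $j$ printed in \cite[Proposition 5.1]{GWBW} is $\lambda_j\ge0$. However, the proof there takes the eigenvectors for $\lambda_1,\dots,\lambda_j$ to lie in $H_k$, and we have stated this dominance condition explicitly. It holds automatically when $R<1$, which is the regime in which \eqref{eq:main} implies convergence. It also holds for every $j\le k$ when $\bA\succeq\mathbf{0}$.

Whenever the condition fails, the printed statement is false. To see this, let $d_1\ge\dots\ge d_k$ be the dominant eigenvalues in decreasing order. If $d_j>0$, then $d_j\ge\rho$, so no eigenvalue outside the dominant set exceeds $d_j$. Thus
\begin{equation}\label{eq:dominance}
d_j>0\quad\Longrightarrow\quad(d_1,\dots,d_j)=(\lambda_1,\dots,\lambda_j).
\end{equation}
Now let $\lambda_j>0$ and choose $\range[\bU]=H_k$. Then $\theta=0$ and $\est_{jj}=d_j$, so \eqref{eq:main} asserts that $d_j=\lambda_j$. By \eqref{eq:dominance}, this forces the dominance condition. As a concrete example, take $\bA=\operatorname{diag}(1,-2)$, $\bU=(0,1)^*$, and $i=2$. The estimate is $-2$, whereas the printed lower bound is $1$.

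Two marginal cases remain.
\begin{enumerate}
\item If $\lambda_j=0$, then $R$ is undefined, but the estimate is exact under the dominance condition. Indeed $\rho=0$, and $\bA^i\succ\mathbf{0}$ forces $i=0$. Then $\bK=\bD$ has $j$ nonnegative diagonal entries, so $0\le\est_{jj}\le\lambda_j=0$.
\item The proof in \cite{GWBW} also works for a matrix $\bU$ with more than $k$ independent columns, and so does ours. Replacing $\bU$ by a basis of the $k$-dimensional space $\bP_{\bU}H_k$ leaves the projection of each $\bx\in H_k$ unchanged, and hence preserves $\theta$. By \eqref{eq:minmax}, it cannot increase $\est_{jj}$, so the lower bound carries over. The argument for the upper bound is unaffected.
\end{enumerate}

Finally, the proposition gives a relative error bound for every nonzero dominant eigenvalue, whatever its sign:
\begin{equation}\label{eq:relative}
0\le\frac{d_j-\est_{jj}}{d_j}\le2\tan^2\theta\,\Bigl|\frac{\rho}{d_j}\Bigr|^i .
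\end{equation}
If $d_j>0$, then \eqref{eq:dominance} lets us apply \eqref{eq:main}, and the relative error is at most $(1+R)R^i\tan^2\theta$ with $R\le1$. If $d_j<0$, then $i$ is even, and we apply the positive case to $-\bA$ with the index $k+1-j$.

\section{Discussion}\label{sec:discussion}

The convergence bound of \cite{GWBW} reduces to the two inequalities \eqref{eq:K} and \eqref{eq:M}. They also show that the bound is sharp. For even $i$ and $\lambda>\rho>0$, the $k\times k$ blocks $\bD=\lambda\bI$, $\bE=-\rho\bI$, and $\bF=(\tan\theta)\bI$ turn both into equalities, so the lower bound in \eqref{eq:main} is attained for every $j$ and every $\theta$.

The shift serves only to make the discarded term in \eqref{eq:K} positive semidefinite. When $\bA\succeq\mathbf{0}$ it can be omitted, and the same lines give the stronger bound $\est_{jj}\ge\lambda_j/(1+R^i\tan^2\theta)$. Like the original theorem, these statements concern the deterministic iteration, and they do not control the error introduced by sparsification.

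\appendix
\section{Optimality of stochastic compression}\label{sec:compression}

The characterization of optimal compression in \cite[Proposition 5.2]{GWBW} also has a short proof. The idea is not ours: it is the duality argument of Benzing et al.\ \cite{Benzing} for unbiased low-rank approximation, as presented in \cite[Section 3]{Barnes}. We specialize it to vectors and identify the case of equality.

Let $\bx\in\mathbb{R}^n$ have more than $m\ge1$ nonzero entries, since otherwise no compression is needed, and order them so that $|\bx_1|\ge\dots\ge|\bx_n|$. Let $h\ge0$ be the least integer with $(m-h)|\bx_{h+1}|\le\sum_{r>h}|\bx_r|$. Then $h<m$, and we put $\tau=\sum_{r>h}|\bx_r|/(m-h)$. The choice of $h$ gives $|\bx_r|>\tau$ for $r\le h$ and $|\bx_r|\le\tau$ for $r>h$. Set $p_r=\min\{1,|\bx_r|/\tau\}$ and $\ba_r=\bx_r/p_r$, with $\ba_r=0$ if $\bx_r=0$.

\begin{proposition}
Among random vectors $\by$ with mean $\bx$ and at most $m$ nonzero entries, the minimizers of $\mathrm{E}\|\by-\bx\|^2$ are exactly those for which each $\by_r$ equals $\ba_r$ with probability $p_r$ and is zero otherwise.
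\end{proposition}

\begin{proof}
Such vectors exist. Partition $[0,m)$ into half-open intervals of lengths $p_r$, draw $u$ uniformly from $[0,1)$, and keep $\ba_r$ when the $r$th interval meets $u+\mathbb{Z}$.

For every admissible $\by$, unbiasedness gives
\[
\mathrm{E}\|\by-\bx\|^2=\mathrm{E}\|\by-\ba\|^2-\|\ba-\bx\|^2.
\]
The first $h$ entries of $\ba$ exceed $\tau$ in magnitude, and its other nonzero entries have magnitude $\tau$. The $m$-sparse vectors nearest to $\ba$ are therefore those that copy its first $h$ entries and $m-h$ of its other nonzero entries. Since $\sum_r p_r=m$, an admissible $\by$ with the stated marginals is almost surely of this form, so it is optimal. Consequently, every optimal $\by$ is almost surely of this form. In particular $\by_r\in\{0,\ba_r\}$, and $\mathrm{E}\by_r=\bx_r$ determines the probabilities.
\end{proof}

\end{document}
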